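# Rank-Based Algorithms and Minimax Observation Times for Nonparametric Graphical Model Selection from Glauber Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning a graphical model from Glauber dynamics have so far assumed a Gaussian or discrete spin model. We remove this assumption. Consider any positive distribution on $p$ real variables whose graph has maximum degree $d$ and whose edges have rank-based strength at least $\gamma$. For $d\ge2$, $p\ge 100d^2$ and $\gamma$ below a universal constant, we show that the minimax observation time is $\Theta(d^3\gamma^{-2}\log p)$ from an arbitrary initial state and $\Theta(d^2\gamma^{-2}\log p)$ from a stationary one. No smoothness, moment or mixing condition is needed. On the same class, no finite number of independent samples suffices. We give two algorithms, both based on checking which of three successive values of a coordinate is the median. One is a polynomial-time local edge test that is optimal up to powers of $\log(1/\gamma)$. The other is a neighborhood search that attains both rates exactly.

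## 1 Introduction

A graphical model records which pairs of variables remain dependent once all the others are known, and *structure learning* asks for this graph given data. With independent samples, the task requires modeling assumptions. Shah and Peters [10] showed that a conditional independence test that is valid for all continuous distributions has no power against any alternative. A separate line of work, begun by Bresler, Gamarnik and Shah [2], takes the data to be one trajectory of *Glauber dynamics*, the random-scan Gibbs sampler. Its guarantees also rest on a model, either a discrete spin system [2, 4] or a Gaussian [11, 13, 14].

Our starting point is the local Gaussian edge test of Tirukkonda, Rayas and Dasarathy [14]. It reads short windows in which two nodes are updated in the order $i,i,j,i$. The repeated update is a buffer that repairs a dependence gap in an earlier $i,j,i$ test. It also makes the windows rarer, and the resulting observation time is cubic in the maximum degree $d$. This raises two questions. Is Gaussianity needed at all? And is the cost of the buffer an artifact of the method?

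We answer both. Over all positive distributions with edge strength at least $\gamma$ (Definition 1), the minimax observation time, measured in updates per node, is

$$
\Theta\Big(\frac{d^{3}\log p}{\gamma^{2}}\Big)\ \text{ from an arbitrary start},\qquad
\Theta\Big(\frac{d^{2}\log p}{\gamma^{2}}\Big)\ \text{ from a stationary start}. \tag{1}
$$

So the model can be dropped. Once it is, the factor $d$ paid for the buffer is unavoidable if the chain may start out of equilibrium, and avoidable otherwise. Neither rate involves the mixing time. To our knowledge, no guarantee for arbitrary continuous distributions was previously known in this setting.

**LRT-GL (Local Rank Testing for Graph Learning): a polynomial-time estimator.** The windows $i,i,j,i$ and $i,j,i,i$ each produce three values of $X_i$. We record whether the value seen by $j$ is their median. For every distribution, a fixed linear combination of the two frequencies measures the edge strength exactly. Updates of unknown neighbors bias these frequencies, and we cancel the bias by extrapolating to windows of length zero. The estimator treats each pair separately and attains (1) up to powers of $\log(1/\gamma)$ (Theorem 1).

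**RNT-GL (Rank Neighborhood Tournament for Graph Learning): an optimal estimator.** The second algorithm compares candidate neighborhoods in pairs, using windows in which both candidates are otherwise quiet. It attains (1) up to universal constants, at the cost of searching over $p^{O(d)}$ pairs of sets (Theorem 2).

**Lower bounds.** We construct distributions in which an edge is invisible except in windows containing $i,i,j,i$, or $i,j,i$ for a stationary start. This gives both lower bounds in (1), against all estimators. The same construction shows that independent samples cannot recover the graph on this class (Theorem 3).

## 2 Preliminaries & Problem Statement

**Notation.** We write $[p]=\{1,\dots,p\}$, with $p\ge2$, and $x_S$ for the subvector of $x$ indexed by $S$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Graphical Models

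Let $\mu_1,\dots,\mu_p$ be $\sigma$-finite measures on Borel subsets of $\mathbb R$. Let $\pi$ be any probability distribution with a positive density with respect to $\mu=\mu_1\otimes\dots\otimes\mu_p$. The variables may be continuous, discrete or mixed, and $\mu$ need not be known.

The graph $G=([p],E)$ of $\pi$ omits $\{i,j\}$ exactly when $X_i$ and $X_j$ are conditionally independent given the other coordinates. We write $N(i)$ for the neighborhood of $i$ and assume $|N(i)|\le d$ for a known $d\ge1$. For positive densities the pairwise Markov property implies the local one [5, Section 3.2]. We may therefore fix versions $\pi_i(\cdot\mid x)$ of the single-site conditional laws that depend on $x$ only through $x_{N(i)}$.

### 2.2 Glauber Dynamics & The Data Model

Every node has an independent Poisson clock of rate one. When the clock of $i$ rings, $X_i$ is redrawn from $\pi_i(\cdot\mid X)$. We write $X(t)$ for the state at time $t$, and $P_ih(x)$ for the mean of $h$ after one update of $i$ from state $x$.

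As in [2, 4, 14], the data are $X(0)$ and the time, node and new value of every update in $[0,T]$. This includes updates that leave a discrete value unchanged.

To break ties, the learner attaches an independent uniform *tag* in $[0,1]$ to each initial and each updated value, and orders equal values by their tags. The tagged process is the Glauber dynamics of $\pi\otimes\mathrm{Unif}[0,1]^p$, which has the same graph. From now on, states include their tags.

### 2.3 Conditional Ranks and Edge Strength

The *conditional rank* of node $i$ in state $x$ is
$$U_i(x)=\pi_i(\{y:y<x_i\}\mid x).$$
Just after an update of $i$, it is uniform on $[0,1]$. We measure an edge by how far an update of $j$ then moves it.

**Definition 1 (Edge strength).** Starting from $x$, update $i$ to obtain $X'$, and then update $j$ to obtain $X''$. Set
$$\Gamma_{ij}(x)=\mathbb E\big[(U_i(X')-U_i(X''))^2\big].$$

This function depends only on $x_{N(i)\cup N(j)}$ and is invariant under strictly increasing transformations of the coordinates. It detects every edge, and the usual parametric notions of strength bound it from below.

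**Lemma 1.**

(a) If $\{i,j\}\notin E$, then $\Gamma_{ij}\equiv0$. If $\{i,j\}\in E$, then $\int\Gamma_{ij}\,d\pi>0$.

(b) If $\pi$ is Gaussian with precision matrix $\Theta$ and $\kappa=|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$, then $\Gamma_{ij}(x)\ge\kappa^2/700$ for every $x$.

(c) Suppose the alphabets are finite and all single-site conditional probabilities are at least $\eta$. If some change of $x_j$ moves the distribution function of $\pi_i(\cdot\mid x)$ by $\Delta$ at some point, then $\Gamma_{ij}(x)\ge\eta^2\Delta^2/4$.

### 2.4 The Structure Learning Problem

Let $\mathcal P(p,d,\gamma)$ be the class of distributions as above that satisfy $\Gamma_{ij}(x)\ge\gamma$ for every state $x$ and every ordered pair of adjacent nodes. We want to recover $E$ from the shortest possible trajectory.

Our upper bounds need the edges to be strong only on average along the observed path. Throughout, we set
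$$
\tau=\frac1{16d},\qquad n=\lfloor T/\tau\rfloor,\qquad \bar\Gamma_{ij}=\frac1n\sum_{k=0}^{n-1}\Gamma_{ij}(X(k\tau)).
$$

We treat the two kinds of initialization together through a parameter $r$:

- **Arbitrary start ($r=3$):** $X(0)$ has any law.
- **Stationary start ($r=2$):** $X(0)\sim\pi$.

## 3 Related Work

**Model Selection from Independent Samples.** Because of the impossibility theorem of [10], positive results restrict the distribution. Typical restrictions are Gaussianity [8], a Gaussian copula [7], or smoothness in the conditioning variables [9]. Azadkia and Chatterjee [1] give a rank coefficient of conditional dependence that can be estimated consistently without such restrictions, though not at a uniform rate. Definition 1 is in the same spirit, but is built from the updates of the chain.

**Discrete Models from Dynamics.** Testing edges on short windows with a quiet neighborhood goes back to [2]. The closest precursor of our statistic is due to Gaitonde, Moitra and Mossel [4], who learn binary higher-order Markov random fields. They estimate a squared change in conditional probability by expanding the square on $i,i,j,i,i$ windows, with one update serving as a buffer. They also show, in an idealized sampling model, that a confounder can defeat statistics based on single conditional samples. Lemma 2 adapts their expansion to ranks and needs only four updates.

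**Gaussian Models from Dynamics.** Let $\kappa$ be the smallest absolute partial correlation on an edge. Besides its local test, [14] gives a burn-in and thinning reduction to independent samples. Both are analyzed under a Dobrushin condition. Shen, Wu, Majid and Moitra [11] also use $i,i,j,i$ windows, and obtain time $O(d^3\kappa^{-5}\log p)$ without that condition. With $i,j,i$ windows separated by mixing periods, they obtain $O(\kappa^{-2}(t_{\rm mix}+d^2\kappa^{-2})\log p)$. Tirukkonda and Dasarathy [13] use duels between candidate neighborhoods, following [8]. They obtain $\tilde O(d^4\kappa^{-2})$ uniformly, and $\tilde O(d^2\kappa^{-2})$ with logarithmic dependence on conditioning and initialization.

For Gaussians, Theorem 1 and Lemma 1(b) give $d^r\kappa^{-4}\log p$ in polynomial time, up to powers of $\log(1/\kappa)$. Up to those logarithms, this improves the first bound of [11] by a factor $1/\kappa$ and, for a stationary start, removes the mixing term from the second. It does not reach the $\kappa^{-2}$ dependence of [13], which exploits Gaussian structure. Our lower bounds concern the full class and do not apply to Gaussians.

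## 4 LRT-GL: Local Rank Testing for Graph Learning

### 4.1 Intuition

Fix $i\ne j$, and suppose for now that no other node is updated. Apply one of the update words $iiji$, $ijii$, $iji$, $jii$ to a state $x$. The long words produce three values of $X_i$. The short words produce two, and we count the starting value $x_i$ as the third.

Call the value of $X_i$ at the moment $j$ is updated the *pivot*. Let $m_w(x)$ be the probability that, under the word $w$, the pivot is the median of the three values. Define
$$
g_3=m_{iiji}-\tfrac12m_{ijii}-\tfrac16,\qquad g_2=m_{iji}-\tfrac12m_{jii}-\tfrac16 .
$$

**Lemma 2 (Median identity).** For every $\pi$, we have $g_3=\Gamma_{ij}$ and $P_ig_2=\Gamma_{ij}$.

The short words lack only a leading update of $i$. On a stationary trajectory this update can be omitted from time averages, however slowly the chain mixes.

**Lemma 3 (Omitting an update).** Suppose $X(0)\sim\pi$. For every measurable $h$ with $|h|\le1$ and every $\epsilon\in(0,1]$,
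$$
\mathbb P\Big[\Big|\frac1n\sum_{k=0}^{n-1}(h-P_ih)(X(k\tau))\Big|\ge\epsilon\Big]\le2e^{-n\tau\epsilon^2/32}.
$$

A neighborhood stays quiet for a time of order $1/d$, and a prescribed word of length $r+1$ fits into such a period at a rate of order $d^{-r}$. This is the source of the exponents in (1).

### 4.2 The LRT-GL Algorithm

The following statistic serves both algorithms. Let $R\subseteq[p]\setminus\{i\}$ satisfy $j\in R$ and $|R|\le2d$, and let $0<\sigma\le\tau$.

**Definition 2 (Window events).** Split $(t,t+\sigma]$ into thirds. Both of the events $A$ and $B$ require that the window contain exactly one update in $R$, and that this be an update of $j$ in the middle third. In addition, the numbers of updates of $i$ in the three thirds must be $(r-1,0,1)$ for $A$ and $(r-2,0,2)$ for $B$.

The probabilities of these events are known:
$$
q_A=\frac{e^{-(|R|+1)\sigma}(\sigma/3)^{r+1}}{(r-1)!},\qquad q_B=\frac{e^{-(|R|+1)\sigma}(\sigma/3)^{r+1}}{2}.
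$$
Since $(|R|+1)\sigma\le3/16$, both are at least $\sigma^{r+1}/200$.

**Definition 3 (Window statistic).** On $A\cup B$, take the $r$ new values of $X_i$, together with $X_i(t)$ if $r=2$. Let $M=\mathbf 1\{\text{the pivot is their median}\}-\frac13$, and set
$$
Z^R_{ij}(t,\sigma)=M\Big(\frac{\mathbf 1_A}{q_A}-\frac{\mathbf 1_B}{2q_B}\Big),\qquad z^R_{ij}(x,\sigma)=\mathbb E\big[Z^R_{ij}(t,\sigma)\mid X(t)=x\big].
$$

Thus $z^R_{ij}=\mathbb E[M\mid A]-\frac12\mathbb E[M\mid B]$, with the window started at $x$. Since $|M|\le 2/3$,
$$
|z^R_{ij}|\le1,\qquad |Z^R_{ij}|\le200\,\sigma^{-r-1},\qquad \mathbb E\big[(Z^R_{ij})^2\mid X(t)\big]\le200\,\sigma^{-r-1}. \tag{2}
$$

LRT-GL takes $R=\{j\}$, so other neighbors may be updated inside the window. The local tests of [2, 11, 14] handle this by shortening the window until the bias is below the signal. Here that would cost a factor $\gamma^{-r}$. Instead we use the fact that the bias is analytic in the window length.

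**Lemma 4 (Expansion in the window length).** For every $x$ and $0<\sigma\le\tau$,
$$
z^{\{j\}}_{ij}(x,\sigma)=g_r(x)+\sum_{m\ge1}\alpha_m(x)\sigma^m,\qquad |\alpha_m(x)|\le(4d)^m .
$$

We cancel the leading terms by Richardson extrapolation. Short-time polynomial interpolation has been used similarly to learn quantum Hamiltonians [12]. Let $K=\lceil\log_2(16/\gamma)\rceil$, and for $l\in[K]$ put
$$
\sigma_l=\frac{\tau l^2}{K^2},\qquad w_l=\prod_{m\in[K]\setminus\{l\}}\frac{m^2}{m^2-l^2}=\frac{2(-1)^{l-1}(K!)^2}{(K-l)!\,(K+l)!}.
$$
These are Lagrange interpolation weights at zero, so
$$
|w_l|\le2,\qquad \sum_l w_lQ(\sigma_l)=Q(0)\quad\text{for every polynomial $Q$ of degree less than }K. \tag{3}
$$

**Algorithm 1 (LRT-GL).** *Input:* the trajectory, $d$, $\gamma$, $r$.

1. For each ordered pair $i\neq j$, compute
$$\hat\Gamma_{ij}=\frac1n\sum_{k=0}^{n-1}\sum_{l=1}^Kw_l\,Z^{\{j\}}_{ij}(k\tau,\sigma_l).$$
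2. Return $\hat E=\{\{i,j\}:\max(\hat\Gamma_{ij},\hat\Gamma_{ji})\ge\gamma/2\}$.

### 4.3 Performance Guarantees

**Theorem 1.** Let $\gamma,\delta\in(0,1)$, and let $\pi$ be any distribution as in Section 2.1. Take $r=3$ for an arbitrary start and $r=2$ for a stationary start. If
$$
T\ge C\,\frac{d^r}{\gamma^2}\,\log^{2r+2}\Big(\frac2\gamma\Big)\log\frac p\delta,
$$
then with probability at least $1-\delta$ we have $|\hat\Gamma_{ij}-\bar\Gamma_{ij}|\le\gamma/4$ for all $i\ne j$. On this event, LRT-GL returns no false edge and returns every edge with $\max(\bar\Gamma_{ij},\bar\Gamma_{ji})\ge\gamma$. In particular, $\hat E=E$ if $\pi\in\mathcal P(p,d,\gamma)$.

**Remark 1 (Locality).** The statistic $\hat\Gamma_{ij}$ uses only the update times of $i$ and $j$ and comparisons between values of $X_i$. The expected work is $O(KT)$ per pair, and pairs can be processed in parallel. As in [4], the guarantee for an observed pair is unaffected if other nodes are hidden.

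**Remark 2 (Universal consistency).** By positivity, a function in $L^2(\pi)$ fixed by every $P_k$ is constant. Hence the stationary chain $X(k\tau)$ is ergodic, and $\bar\Gamma_{ij}\to\int\Gamma_{ij}\,d\pi$ almost surely. Run LRT-GL on a stationary trajectory with $d=p-1$ and $\gamma=T^{-1/3}$. By Lemma 1(a), it recovers the graph of every positive distribution with probability tending to one.

*Proof strategy.* Martingale concentration replaces each window statistic by its conditional mean. Lemma 4 and (3) replace the weighted means by $g_r$. Lemmas 2 and 3 then identify the time average of $g_r$ with $\bar\Gamma_{ij}$. The proof is in Appendix A.1, and the lemmas are proved in Appendix B.

## 5 RNT-GL: Rank Neighborhood Tournament for Graph Learning

### 5.1 Intuition

If $R$ contains the true neighborhood, no extrapolation is needed. Write $\tilde z^R_{ij}=z^R_{ij}(\cdot,\tau)$ when $r=3$, and $\tilde z^R_{ij}=P_i\,z^R_{ij}(\cdot,\tau)$ when $r=2$.

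**Lemma 5 (Quiet windows).** Suppose $N(i)\subseteq R$. If $j\in R\setminus N(i)$, then $\tilde z^R_{ij}\equiv0$. If $j\in N(i)$, then $\tilde z^R_{ij}\ge e^{-1/16}\,\Gamma_{ij}$.

Following [8, 13], we compare two candidate neighborhoods by taking $R$ to be their union. A plain union bound over all candidates would cost an extra factor $d$. We avoid it by summing the evidence over the nodes on which the candidates disagree. A rival that differs from the truth in $m$ nodes is then rejected with an error exponent proportional to $m$, which pays for the at most $p^m$ such rivals. This way of counting is familiar from sparse regression [15].

### 5.2 Algorithm

**Algorithm 2 (RNT-GL).** *Input:* the trajectory, $d$, $\gamma$, $r$.

1. For each node $i$ and distinct sets $S,S'\subseteq[p]\setminus\{i\}$ of size at most $d$, put $R=S\cup S'$ and compute
$$
\hat\Gamma^R_{ij}=\frac1n\sum_{k=0}^{n-1}Z^R_{ij}(k\tau,\tau),\qquad
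D_i(S,S')=\sum_{j\in S\setminus S'}\Big(\hat\Gamma^R_{ij}-\frac\gamma2\Big)-\sum_{j\in S'\setminus S}\Big(\hat\Gamma^R_{ij}-\frac\gamma2\Big).
$$
2. Let $\hat N(i)$ be the set $S$ with $D_i(S,S')>0$ for all $S'\ne S$, or $\emptyset$ if there is none. Since $D_i$ is antisymmetric, there is at most one such set.
3. Return $\hat E=\{\{i,j\}:j\in\hat N(i)\}$.

### 5.3 Performance Guarantee

**Theorem 2.** Let $\gamma,\delta,\pi,r$ be as in Theorem 1. If $T\ge C\,d^r\gamma^{-2}\log(p/\delta)$, then RNT-GL satisfies
$$
\mathbb P\big[\hat E\ne E\ \text{ and }\ \bar\Gamma_{ij}\ge\gamma\text{ for all adjacent }i,j\big]\le\delta .
$$
In particular, $\mathbb P[\hat E\ne E]\le\delta$ for every $\pi\in\mathcal P(p,d,\gamma)$.

The proof is in Appendix A.2.

## 6 Observation Time Lower Bounds

An estimator is any measurable, possibly randomized, map from data to edge sets. Let $T_{\rm arb}$ be the infimum of the times $T$ at which some estimator has error probability at most $1/3$ for every $\pi\in\mathcal P(p,d,\gamma)$ and every initial state. Define $T_{\rm stat}$ in the same way, with $X(0)\sim\pi$.

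**Theorem 3.** There are universal constants $c,\gamma_0>0$ such that the following hold for $d\ge2$, $p\ge100d$ and $0<\gamma\le\gamma_0$.

(a) If $T\le c\,d^3\gamma^{-2}\log(p/d)$, every estimator errs with probability at least $1/2$ for some $\pi\in\mathcal P(p,d,\gamma)$ and some initial state.

(b) If $T\le c\,d^2\gamma^{-2}\log(p/d)$, every estimator errs with probability at least $1/2$ on the stationary trajectory of some $\pi\in\mathcal P(p,d,\gamma)$.

(c) For every finite sample size, every estimator based on independent samples errs with probability at least $1/2$ for some $\pi\in\mathcal P(p,d,\gamma)$.

Together with Theorem 2, this determines the minimax times.

**Corollary 1.** For $d\ge2$, $p\ge100d^2$ and $0<\gamma\le\gamma_0$, up to universal constant factors,
$$
T_{\rm arb}\asymp\frac{d^3\log p}{\gamma^2},\qquad T_{\rm stat}\asymp\frac{d^2\log p}{\gamma^2}.
$$

**Remark 3 (Reductions to independent samples).** For $d=2$, the distributions used in (c) consist of components with at most three nodes. Each single-site conditional is at least a universal constant times the uniform law, so the chain mixes in time $O(\log p)$. Even with this fast mixing, a reduction like the thinning procedure of [14] has no base learner to call. The graph is visible only through the dependence between successive states.

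*Proof strategy.* Node $u$ displays a sign that is slightly biased toward a hidden parity $H$, and the question is whether node $v$ takes part in that parity. Another $d-1$ nodes keep redrawing $H$, so evidence must be collected within a time of order $1/d$. If $v$ takes part, its update redraws $H$ conditionally on the current sign of $u$. The learner can notice this only if it knew more about $H$ than that one sign reveals. Under stationarity, one earlier update of $u$ supplies such knowledge. Out of equilibrium, we arrange that two are needed. The proof is in Appendix A.3.

## 7 Discussion

A Glauber trajectory determines a sparse conditional independence graph without any distributional model, in time logarithmic in the dimension. The minimax time is cubic in the degree in general and quadratic under stationarity, matching the frequencies of the windows $i,i,j,i$ and $i,j,i$.

Three questions remain open. We do not know whether a polynomial-time algorithm can avoid the powers of $\log(1/\gamma)$ in Theorem 1. Our hard distributions are highly irregular, and it would be useful to know how much smoothness lowers the degree exponents. Finally, Lemma 2 relies on exact conditional resampling, so Metropolis updates would need a different identity.

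## References

[1] M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Ann. Statist.* 49, 2021.

[2] G. Bresler, D. Gamarnik and D. Shah. Learning graphical models from the Glauber dynamics. arXiv:1410.7659.

[3] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.

[4] J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

[5] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[6] P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8, 1998.

[7] H. Liu, F. Han, M. Yuan, J. Lafferty and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40, 2012.

[8] S. Misra, M. Vuffray and A. Y. Lokhov. Information theoretic optimal learning of Gaussian graphical models. *COLT*, 2020.

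[9] M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. *Ann. Statist.* 49, 2021.

[10] R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.

[11] E. Shen, T. Wu, M. Majid and A. Moitra. Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.

[12] D. Stilck França, L. A. Markovich, V. V. Dobrovitski, A. H. Werner and J. Borregaard. Efficient and robust estimation of many-qubit Hamiltonians. *Nat. Commun.* 15, 2024.

[13] V. Tirukkonda and G. Dasarathy. Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.

[14] V. Tirukkonda, A. Rayas and G. Dasarathy. Local and mixing-based algorithms for Gaussian graphical model selection from Glauber dynamics. arXiv:2412.18594.

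[15] M. J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory* 55, 2009.

[16] L. Wu. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 2000.

## Appendix A: Proofs of Theorems

Let $\mathcal F_k$ be generated by the tagged data up to time $k\tau$. We use the following form of Freedman's inequality [3]. If each $W_k$ is $\mathcal F_{k+1}$-measurable, $|W_k|\le b$ and $\mathbb E[W_k^2\mid\mathcal F_k]\le\nu$, then
$$
\mathbb P\Big[\Big|\frac1n\sum_{k=0}^{n-1}\big(W_k-\mathbb E[W_k\mid\mathcal F_k]\big)\Big|\ge\epsilon\Big]\le2\exp\Big(-\frac{n\epsilon^2}{2\nu+4b\epsilon}\Big). \tag{4}
$$
In Theorems 1 and 2 we have $T\ge\tau$, so $n\tau\ge T/2$.

### A.1 Proof of Theorem 1

Fix $i\ne j$ and let $W_k=\sum_lw_lZ^{\{j\}}_{ij}(k\tau,\sigma_l)$. We bound three errors by $\gamma/12$ each.

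*Fluctuation.* By (2), (3) and Minkowski's inequality,
$$
|W_k|\le400\sum_l\sigma_l^{-r-1},\qquad \mathbb E[W_k^2\mid\mathcal F_k]\le800\Big(\sum_l\sigma_l^{-(r+1)/2}\Big)^2 .
$$
Since $\sum_l l^{-3}<\infty$, both bounds are at most $CK^{2r+2}\tau^{-r-1}$. By (4), $\hat\Gamma_{ij}$ is within $\gamma/12$ of $\frac1n\sum_k\mathbb E[W_k\mid\mathcal F_k]$, except with probability at most $2\exp(-cT\gamma^2d^{-r}K^{-2r-2})$.

*Bias.* In Lemma 4, the terms with $m\ge K$ sum to at most $\frac43 4^{-K}$ in absolute value, because $4d\sigma\le1/4$. By the Markov property and (3),
$$
\big|\mathbb E[W_k\mid\mathcal F_k]-g_r(X(k\tau))\big|\le\tfrac83K4^{-K}\le\tfrac43\,2^{-K}\le\gamma/12 .
$$

*The omitted update.* If $r=3$, then $\frac1n\sum_kg_3(X(k\tau))=\bar\Gamma_{ij}$ by Lemma 2. If $r=2$, apply Lemma 3 with $h=g_2$. Since $P_ig_2=\Gamma_{ij}$, the average of $g_2$ is within $\gamma/12$ of $\bar\Gamma_{ij}$, except with probability at most $2e^{-cT\gamma^2}$.

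As $K\le C\log(2/\gamma)$, a union bound over pairs proves the first claim. The statements about $\hat E$ follow, since $\bar\Gamma_{ij}=0$ on non-edges. ∎

### A.2 Proof of Theorem 2

Fix $i$, let $S=N(i)$, and fix a rival $S'$. Put $R=S\cup S'$ and $m=|S\triangle S'|$, so that $1\le m\le2d$. Set $e_j=1$ for $j\in S\setminus S'$ and $e_j=-1$ for $j\in S'\setminus S$, and let
$$W_k=\sum_{j\in S\triangle S'}e_jZ^R_{ij}(k\tau,\tau).$$

The window events for different $j$ are disjoint, since each requires $j$ to be the only updated node of $R$. By (2), we may therefore apply (4) with $b=200\tau^{-r-1}$, $\nu=mb$ and $\epsilon=m\gamma/8$. The failure probability is at most $2\exp(-cmT\gamma^2d^{-r})$.

If $r=2$, we also apply Lemma 3 to $h=\frac1m\sum_je_jz^R_{ij}(\cdot,\tau)$ with $\epsilon=\gamma/8$. Its failure probability $2e^{-cT\gamma^2}$ obeys a bound of the same form, because $m\le2d$.

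So in both cases, except with probability at most $4\exp(-cmT\gamma^2d^{-r})$,
$$
\Big|\frac1n\sum_kW_k-\frac1n\sum_k\sum_je_j\tilde z^R_{ij}(X(k\tau))\Big|\le\frac{m\gamma}4 . \tag{5}
$$
If (5) holds and $\bar\Gamma_{ij}\ge\gamma$ for all $j\in N(i)$, then Lemma 5 gives
$$
D_i(S,S')\ge\big(e^{-1/16}-\tfrac12\big)\gamma\,|S\setminus S'|+\tfrac\gamma2\,|S'\setminus S|-\tfrac{m\gamma}4>0 .
$$

There are at most $p^m$ rivals at distance $m$. For $C$ large enough, the probability that (5) fails for some $i$ and $S'$ is at most $4p\sum_{m\ge1}p^m(\delta/p)^{6m}\le\delta$. ∎

### A.3 Proof of Theorem 3

We take $r=3$ for part (a) and $r=2$ for parts (b) and (c).

#### Hiding part of a variable

The first lemma conceals information in the least significant digits of a variable, an idea also used in [10].

Suppose that under a positive distribution $\pi$, node $k$ takes values in a finite set $\mathcal V_k\times\mathcal H_k$. Call the two parts *visible* and *hidden*. Let $\Lambda$ be a multiple of every $|\mathcal H_k|$, and let $\omega_k:[\Lambda]\to\mathcal H_k$ be maps with fibers of equal size. Define $\pi_\omega$ by replacing each hidden part with an independent uniform *label* from its fiber. Initial laws are transformed in the same way. The mass function of $\pi_\omega$ is a constant times that of $\pi$ composed with the maps $\omega_k$, so the two have the same graph.

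**Lemma 6 (Hiding).** Choose the maps $\omega_k$ independently and uniformly at random, and fix $T$. As $\Lambda\to\infty$, the total variation distance between the following two laws tends to zero:

- the law of the data from $\pi_\omega$, averaged over $\omega$;
- the law in which the clocks and visible parts are as under $\pi$, and all initial and updated labels are independent and uniform on $[\Lambda]$.

The same holds for any fixed number of independent samples.

*Proof.* Data from $\pi_\omega$ can be generated by first generating data from $\pi$ and then drawing each label from the appropriate fiber. Condition on the data from $\pi$, and let $N_k$ be the number of labels drawn at node $k$. Under either law, these labels are distinct except with probability at most $N_k^2|\mathcal H_k|/\Lambda$. Both laws are invariant under permutations of $[\Lambda]$. So given that the labels are distinct, both are uniform on tuples of distinct labels. Labels at different nodes are conditionally independent. The distance is therefore at most $\sum_k\mathbb E[N_k^2]\,|\mathcal H_k|/\Lambda$, which tends to zero. ∎

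#### The restricted ensemble

A *gadget* has two nodes $u,v$ and a set $D$ of $d-1$ further nodes. It is either *on* or *off*. Its distribution is a product of the layers below, and the value of a node is the tuple of its components in all layers. Given the clocks, the layers evolve independently. All signs take values in $\{-1,1\}$.

**Background layer.** Each node $k$ has a sign $a_k$, with joint weight
$$\exp\Big((a_u+2a_v)\prod_{k\in D}a_k\Big).$$
The conditional law of $a_k$ is proportional to $e^{\theta_ka_k}$, where $\theta_k$ is a nonzero integer in $[-3,3]$. For $j\neq k$, flipping $a_j$ changes $\theta_k$ unless $\{j,k\}=\{u,v\}$. So there is a universal $\beta\in(0,1/4]$ such that all these conditional probabilities are at least $\beta$, and each such flip changes them by at least $\beta$.

Set $\varepsilon=(512\gamma)^{1/2}/\beta^2$, and take $\gamma_0$ small enough that $\varepsilon\le\beta/4$.

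**Signal layer of $u$.** Node $u$ has a sign $s_u$, and each $k\in D\cup\{v\}$ has a sign $h_k$. Put
$$
H=\prod_{k\in D}h_k\ \text{ if the gadget is off},\qquad H=h_v\prod_{k\in D}h_k\ \text{ if it is on}.
$$

For $r=2$, the weight of this layer is $1+\varepsilon s_uH$, and we set $\chi\equiv1$.

For $r=3$, we add *levels* $\ell_u\in\{0,\dots,N_0+1\}$ and $\ell_k\in\{0,\dots,N_0\}$ for $k\in D$. Write $\ell^*=\max_{k\in D}\ell_k$. The weight is
$$
e^{\lambda\Psi}\,(1+\varepsilon s_uH\chi),\qquad \Psi=(\ell_u+\ell^*)\,\mathbf 1\{|\ell_u-\ell^*|\le1\},\qquad \chi=\mathbf 1\{\ell_u>\ell^*\}.
$$
The parameters $N_0$ and $\lambda\ge\log(2N_0+4)$ are chosen later.

The sum of $1+\varepsilon s_uH\chi$ over $s_u$ equals $2$, and so does its sum over any one $h_k$ with $k\in D$. The updates in this layer therefore work as follows.

1. An update of $u$ or of a node in $D$ first redraws that node's level, if it has one, with weights $e^{\lambda\Psi}$. This step does not depend on the signs.
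2. An update of $u$ then redraws $s_u$ with mean $\varepsilon H\chi$.
3. An update in $D$ then redraws $H$ with mean $\varepsilon s_u\chi$.
4. An update of $v$ redraws $H$ with mean $\varepsilon s_u\chi$ if the gadget is on. It leaves $H$ unchanged if the gadget is off.

**Signal layer of $v$.** This is the mirror image of the previous layer, with a sign $s_v$ and its own signs $h_k$ and levels.

**Padding.** Each $k\in D$ has an independent uniform sign $s_k$. Every node has an independent uniform digit $y_k\in[L]$, where $L\ge8/(\beta\varepsilon)$ is even.

The visible part of node $k$ is $(a_k,s_k,y_k)$. Everything else is hidden and is replaced by a label, as in Lemma 6. We order the values $(a_k,s_k,y_k,\text{label})$ lexicographically and identify them with consecutive integers.

Take $J=\lfloor p/(d+1)\rfloor$ independent gadgets, and let the remaining nodes be independent uniform signs. The ensemble consists of the $J$ models in which exactly one gadget is on. The model with every gadget off serves as a reference.

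**Lemma 7 (Admissibility).** For every $\omega$, these $J$ models lie in $\mathcal P(p,d,\gamma)$ and have distinct graphs.

*Proof.* Gadgets have $d+1$ nodes, so degrees are at most $d$. In a gadget that is off, no factor of the weight involves both $u$ and $v$, so these nodes are not adjacent. It suffices to show that $\Gamma_{kj}\ge\gamma$ for all other ordered pairs within a gadget, including $(u,v)$ and $(v,u)$ when the gadget is on.

Let $f(x)$ be the conditional probability that $a_k=s_k=-1$, given the other nodes. It is the product of the two separate conditional probabilities, and the one for $s_k$ lies within $\varepsilon/2$ of $1/2$.

From any state, an update of $k$ gives $a_k=s_k=-1$ and $y_k>L/2$ with probability at least $\beta/8$. For such a value, $U_k$ lies in $[f\cdot(y_k-1)/L,\ f\cdot y_k/L]$. If the following update of $j$ changes $f$ by at least $\beta\varepsilon/2$, it therefore changes $U_k$ by at least $\beta\varepsilon/4-1/L\ge\beta\varepsilon/8$. We show that, from any state, such a change in $f$ has probability at least $\beta$.

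- Suppose $\{j,k\}\ne\{u,v\}$. The update flips $a_j$ with probability at least $\beta$. Then $f$ changes by at least $\beta/2-\varepsilon\ge\beta\varepsilon/2$.
- Suppose $(k,j)=(u,v)$ and the gadget is on. The conditional probability that $s_u=-1$ is $(1-\varepsilon H\bar\chi)/2$, where $\bar\chi$ is the probability that $\chi=1$ after an update of $u$. For $r=2$ we have $\bar\chi=1$. For $r=3$, the level $\ell_u=\ell^*+1$ is the unique maximizer of the integer-valued function $\Psi$, so $\bar\chi\ge1-(N_0+2)e^{-\lambda}\ge1/2$. An update of $v$ changes neither $\bar\chi$ nor the conditional law of $a_u$. It flips $H$ with probability at least $(1-\varepsilon)/2\ge\beta$, and then $f$ changes by at least $\beta\varepsilon/2$. The pair $(v,u)$ is symmetric.

Hence $\Gamma_{kj}(x)\ge(\beta/8)\cdot\beta\cdot(\beta\varepsilon/8)^2=\gamma$ for every $x$. ∎

#### The start out of equilibrium

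For $r=3$, start with all levels equal to zero and with all signs and digits independent and uniform. In particular, $\chi=0$ initially.

Consider the signal layer of $u$, and suppose that every level update picks a maximizer of $\Psi$. We claim that the following hold during the first $N_0$ updates:

- an update of $u$ sets $\ell_u=\ell^*+1$, and hence $\chi=1$;
- an update in $D$ results in $\ell^*=\ell_u+1$, and hence $\chi=0$.

This follows by induction. Both rules preserve $|\ell_u-\ell^*|\le1$ and raise the largest level by at most one. So before an update in $D$ we have $\ell^*\le\ell_u+1\le N_0$. The largest possible value $\Psi=2\ell_u+1$ is then attainable, and it is attained only when $\ell^*=\ell_u+1$.

Each level update misses the maximum with probability at most $(N_0+2)e^{-\lambda}$. Given $T$ and $p$, choose $N_0$ large and then $\lambda$ large. Then, with probability at least $1-1/12$, the two rules hold up to time $T$ in every signal layer.

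Define the *idealized* process by rules 2–4 above, with $\chi$ initially $0$, set to $1$ at each update of $u$, and set to $0$ at each update in $D$. The layer of $v$ is treated symmetrically. Since the levels evolve without reference to the signs, the true and idealized visible data can be coupled to agree with probability at least $1-1/12$.

For $r=2$, the idealized process is just the stationary process.

#### Divergence between trajectories

**Lemma 8 (Pathwise KL divergence).** Consider the clocks and the idealized visible data on $[0,T]$. The KL divergence of their law under any of the $J$ models from their law under the reference model is at most $C\gamma^2(1+T)d^{-r}$.

*Proof.* Only the processes $s_u$ and $s_v$ in the gadget that is on have different laws in the two models. Given the clocks, they are independent of each other and of the remaining visible data. By symmetry it suffices to treat $s=s_u$. Its initial value is uniform in both models.

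Condition on the clocks. Let $\hat H_{\rm on}$ and $\hat H_{\rm off}$ be the conditional means of $H$ in the two models, given the values of $s$ seen so far. At an update of $u$, the new sign has conditional mean $\varepsilon\hat H$. By Bayes' rule, observing it adds $\operatorname{artanh}(\varepsilon s)$ to $\operatorname{artanh}\hat H$. An update in $D$ resets both means to $\varepsilon s\chi$, which is also their initial value. An update of $v$ resets only $\hat H_{\rm on}$ to $\varepsilon s\chi$.

Cut the schedule at the updates in $D$. This gives *segments*, each of which is a word in $u$ and $v$. As long as a segment has seen fewer than $r-1$ updates of $u$, both means equal $\varepsilon s\chi$:

- for $r=2$, they equal $\varepsilon s$ until the first update of $u$;
- for $r=3$, they equal $0=\chi$ until the first update of $u$, and they equal $\varepsilon s$, with $\chi=1$, between the first and the second.

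Updates of $v$ during this period change neither mean. So the two predictions for a sign can differ only in a segment that contains the subsequence $uvu$ (for $r=2$) or $uuvu$ (for $r=3$). Such a segment has length $m\ge r+1$.

Before each observation in a segment of length $m$, both means satisfy $|\hat H|\le m\operatorname{artanh}\varepsilon\le2m\varepsilon$. The two predicted means therefore differ by at most $4m\varepsilon^2$. For signs with means $b,b'\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$-divergence $(b-b')^2/(1-b'^2)\le\frac43(b-b')^2$. By the chain rule, the segment contributes at most
$$22\,\varepsilon^4m^3\,\mathbf 1\{m\ge r+1\}.$$

The expected number of segments that begin before time $T$ is $1+(d-1)T$. If a segment is not truncated at $T$, its length is independent of the past and satisfies $\mathbb P[m\ge l]=(2/(d+1))^l$. Truncation only decreases the bound above. Since $2/(d+1)\le2/3$, the divergence is at most
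$$
22\,\varepsilon^4(1+dT)\sum_{l\ge r+1}l^3\Big(\frac2{d+1}\Big)^l\le C\varepsilon^4(1+T)\,d^{-r}.
$$
Finally, $\varepsilon^4$ is a universal constant times $\gamma^2$. ∎

#### Fano's method

We use Fano's inequality in the following form. If each of $J$ laws has KL divergence at most $\Delta$ from a common reference, then every estimator of a uniformly chosen index errs with probability at least $1-(\Delta+\log2)/\log J$.

Since $p\ge100d$, we have $J\ge64$ and $\log J\ge\frac12\log(p/d)$. Suppose $T\le c\,d^r\gamma^{-2}\log(p/d)$. For $c$ and $\gamma_0$ small enough, Lemma 8 gives $\Delta\le\frac16\log J$. So every estimator based on the clocks and the idealized visible data errs with probability at least $2/3$. Supplying it with independent uniform labels does not help.

Passing from the idealized process to the true one costs at most $1/12$. By Lemma 6, for large $\Lambda$, passing to the true labels costs at most another $1/12$. The error probability, averaged over the $J$ models and over $\omega$, is therefore at least $1/2$. Some model and some $\omega$ attain this bound, and that distribution lies in $\mathcal P(p,d,\gamma)$ by Lemma 7. This proves (b). For (a), averaging over the initial law also gives a deterministic initial state with error probability at least $1/2$.

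For (c), use the ensemble with $r=2$. Under $\pi$, the signs $s_u$ and $s_v$ are uniform and independent of all other visible components, whether the gadget is on or off. The visible parts of independent samples thus have the same law in all $J$ models. By Lemma 6, the average error probability is at least $1-1/J-o(1)$ as $\Lambda\to\infty$, which exceeds $1/2$ for large $\Lambda$. ∎

## Appendix B: Proofs of Lemmas

Throughout, $X'$ and $X''$ are as in Definition 1, and we write $U=U_i(X')$ and $U'=U_i(X'')$.

### B.1 Proof of Lemma 1

The conditional rank of a value $y$ with tag $t$ is $\pi_i((-\infty,y)\mid x)+t\,\pi_i(\{y\}\mid x)$. This is affine in $t$, and at $t=1$ it equals the ordinary distribution function at $y$.

(a) If $j\notin N(i)$, an update of $j$ changes neither $X_i$ nor its conditional law, so $U=U'$.

Conversely, suppose $\int\Gamma_{ij}\,d\pi=0$. Then $U=U'$ almost surely when $X'\sim\pi$. Ignoring tags, the pair $(X',X''_j)$ has an almost everywhere positive density with respect to $\mu\otimes\mu_j$. Apply Fubini's theorem and the affine form above. For almost every choice of the other coordinates and of two values of $x_j$, the two conditional distribution functions of $X_i$ agree on a set $\mathcal Y$ of full $\mu_i$-measure, and both conditional laws are carried by $\mathcal Y$.

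For any real $b$, the set $\mathcal Y\cap(-\infty,b]$ is either empty or an increasing countable union of sets $\mathcal Y\cap(-\infty,y]$ with $y\in\mathcal Y$. The two distribution functions therefore agree everywhere. So the conditional law of $X_i$ does not depend on $x_j$, outside a null set, and $\{i,j\}\notin E$.

(b) Rescale so that $\Theta$ has unit diagonal, and let $\Phi$ be the standard normal distribution function. Then $U=\Phi(\xi)$ and $U'=\Phi(\xi+\Theta_{ij}\zeta)$. Here $\xi$ is standard normal, and $\zeta=X''_j-x_j$ is normal with variance one given $\xi$. With probability at least $0.68\times0.6$, we have both $|\xi|\le1$ and $|\zeta|\ge1/2$. On this event, since $\kappa\le1$,
$$|U-U'|\ge\Phi'(3/2)\,\kappa/2\ge0.064\,\kappa.$$
Hence $\Gamma_{ij}(x)\ge\kappa^2/700$.

(c) Let $y$ be a letter at which the distribution function moves by $\Delta$. With probability at least $\eta^2$, the update of $i$ produces $y$ and the update of $j$ makes the required change. This event is independent of the tag of $y$. On it, $U-U'$ is an affine function of the tag with endpoint values $b$ and $\pm\Delta$, for some $b$. Its mean square is $(b^2\pm b\Delta+\Delta^2)/3\ge\Delta^2/4$. ∎

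### B.2 Proof of Lemma 2

In both long words, the states just before and just after the update of $j$ have the joint law of $(X',X'')$. Condition on these two states.

In $iiji$, the first value of $X_i$ is overwritten before any other update reads it. It is therefore an independent draw from $\pi_i(\cdot\mid x)$, and it falls below the pivot with probability $U$. Independently, the last value falls below the pivot with probability $U'$.

In $ijii$, the last two values fall below the pivot independently, each with probability $U'$.

Therefore
$$
m_{iiji}=\mathbb E[U(1-U')+U'(1-U)],\qquad m_{ijii}=\mathbb E[2U'(1-U')].
$$
Since $U$ is uniform,
$$
m_{iiji}-\tfrac12m_{ijii}=\mathbb E[(U-U')^2]+\mathbb E[U-U^2]=\Gamma_{ij}+\tfrac16 .
$$
This gives $g_3=\Gamma_{ij}$. Prepending an update of $i$ turns each short word into the corresponding long word, with the same three values and the same pivot. Hence $P_ig_2=g_3$. ∎

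### B.3 Proof of Lemma 3

We use the spectral method for Markov chain deviations [6, 16]. No spectral gap is needed, because the function being averaged has conditional mean zero at a single site.

Let $f=(h-P_ih)/2$, so that $|f|\le1$ and $P_if=0$. On $L^2(\pi)$, each $P_k$ is an orthogonal projection. So $\mathcal A=\sum_k(I-P_k)$ is bounded and self-adjoint, and $\mathcal A\succeq I-P_i$. The transition operator over time $\tau$ is $e^{-\tau\mathcal A}$.

For $\phi\in L^2(\pi)$, write $\phi_0=P_i\phi$ and $\phi_1=\phi-\phi_0$. Since $\phi_0$ does not depend on $x_i$, we have $\langle\phi_0,f\phi_0\rangle=0$. Hence
$$\langle\phi,f\phi\rangle=\langle\phi_1,f(\phi+\phi_0)\rangle\le2\|\phi_1\|\,\|\phi\|.$$
For $0\le\lambda\le1$ we have $e^{\lambda f}\le1+\lambda f+\lambda^2$. Put $\rho=1+2\lambda^2/\tau$. Using $\|\phi_1\|^2\le\langle\phi,\mathcal A\phi\rangle$ and $\tau\le1$, we obtain
$$
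\langle\phi,e^{\lambda f}\phi\rangle\le\Big(1+\lambda^2+\frac{\lambda^2}\tau\Big)\|\phi\|^2+\tau\|\phi_1\|^2\le\rho\,\langle\phi,(I+\tau\mathcal A)\phi\rangle\le\rho\,\langle\phi,e^{\tau\mathcal A}\phi\rangle .
$$
So the positive operator $\mathcal B=e^{-\tau\mathcal A/2}e^{\lambda f}e^{-\tau\mathcal A/2}$ has norm at most $\rho$. By stationarity and $\mathcal A1=0$,
$$
\mathbb E\exp\Big(\lambda\sum_{k=0}^{n-1}f(X(k\tau))\Big)=\langle1,\mathcal B^n1\rangle\le e^{2n\lambda^2/\tau}.
$$
Markov's inequality with $\lambda=\tau\epsilon/8$ shows that the average of $f$ is at least $\epsilon/2$ with probability at most $e^{-n\tau\epsilon^2/32}$. The same argument applies to $-f$. ∎

### B.4 Proof of Lemma 4

Take the window to start at time $0$. Condition on $A$ or on $B$, and on the update times $\sigma t_1<\dots<\sigma t_{r+1}$ of the nodes $i$ and $j$. The law of $(t_1,\dots,t_{r+1})$ does not depend on $\sigma$. Put $b_l=t_l-t_{l-1}$ with $t_0=0$, so that $\sum_lb_l\le1$.

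Enlarge the state by registers that store the successive values of $X_i$, starting with $x_i$. Then $M$ is a function of the registers. Let $Q_l$ be the Markov operator of the $l$-th prescribed update, including the recording step. Let $\mathcal L=\sum_{k\ne i,j}(P_k-I)$ be the generator of the other updates, which is bounded in the supremum norm. The conditional mean of $M$ is
$$
e^{\sigma b_1\mathcal L}Q_1\,e^{\sigma b_2\mathcal L}Q_2\cdots e^{\sigma b_{r+1}\mathcal L}Q_{r+1}M. \tag{6}
$$

Say that a function has *span* $s$ if, apart from $x_i$, $x_j$ and the registers, it depends only on a set of at most $s$ coordinates that contains $(N(i)\cup N(j))\setminus\{i,j\}$. Three facts hold.

- $M$ has span $2d$.
- Each $Q_l$ increases neither the span nor the supremum norm.
- If $h$ has span $s$, then $\mathcal Lh$ is a sum of at most $s$ functions, each with span $s+d$ and norm at most $2\|h\|_\infty$. This is because $(P_k-I)h=0$ when $h$ does not depend on $x_k$.

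Expand the exponentials in (6). Apart from its scalar coefficient, a term with $m$ factors of $\mathcal L$ has norm at most
$$\|M\|_\infty\prod_{l=0}^{m-1}2(l+2)d=\|M\|_\infty(2d)^m(m+1)!.$$
By the multinomial theorem, the scalar coefficients of these terms sum to at most $\sigma^m/m!$. So the coefficient of $\sigma^m$ in (6) is at most $\frac23(m+1)(2d)^m\le\frac23(4d)^m$ in absolute value.

Now average over the $t_l$ and form $\mathbb E[M\mid A]-\frac12\mathbb E[M\mid B]$. This gives $|\alpha_m|\le(4d)^m$. The constant term involves only the prescribed updates, so it equals $g_r(x)$. ∎

### B.5 Proof of Lemma 5

Condition on $A$ or on $B$, and on all clocks in the window. When $r=2$, applying $P_i$ prepends one update of $i$. So for both values of $r$, the updates in $R\cup\{i\}$ spell $iiji$ on $A$ and $ijii$ on $B$.

Every other update is at an *outside* node, meaning one not in $R\cup\{i\}$. Such a node is not adjacent to $i$. Its update and an update of $i$ do not read each other's values, so they can be interchanged without changing the joint law of the values drawn. We may therefore move the outside updates that precede the update of $j$ to the front, and discard those that follow it.

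Let $\tilde X$ be the state obtained from $x$ by the updates moved to the front. It has the same law given $A$ as given $B$. Indeed, the outside clocks are independent of both events, and under both the time of the update of $j$ is uniform on the middle third. By Lemma 2,
$$
\tilde z^R_{ij}(x)=\mathbb E\,g_3(\tilde X)=\mathbb E\,\Gamma_{ij}(\tilde X).
$$

This is zero if $j\notin N(i)$. In general, with probability at least $e^{-d\tau}=e^{-1/16}$, no outside node in $N(j)$ is updated in the window. In that case $\tilde X$ agrees with $x$ on $N(i)\cup N(j)$, so $\Gamma_{ij}(\tilde X)=\Gamma_{ij}(x)$. Since $\Gamma_{ij}\ge0$, the lower bound follows. ∎
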